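\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\lev}{\operatorname{lev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\mathcal{A}}
\newcommand{\Red}{\mathcal{R}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\algo}[1]{\par\medskip\noindent\fbox{\begin{minipage}
{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}#1\end{minipage}}\par\medskip}

\begin{document}

\title{Tree Modes and Black-Box Second-Preimage Resistance:
Exact Optimality for Short Messages, Logarithmic Depth for Polynomial Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Work on the optimization of parallel hashing usually compares hash trees with
one another. We compare them with general modes, which may use keys,
precomputation, and arbitrary computation between calls. Let the inner function
have $N$-bit outputs, and consider a mode for messages of $l$ blocks of $N$ bits
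whose polynomially many calls follow a fixed schedule of depth $d$. Suppose that
a polynomial, fully black-box reduction derives the second-preimage resistance
of the mode from the collision resistance of the inner function. We prove that if
$l^2d^3\log N=o(N)$, then some of the calls can be rewired, within the same
schedule, into a hash tree covering $l$ blocks (a forest if the digest has
several blocks). In this range, trees are therefore optimal for running time,
number of processors and total work. In particular, for a one-block digest and
$l\le\sqrt N/\log^3N$, no such mode working in rounds improves on the running
time of the trees of Atighehchi and Rolland. For every polynomial message
length, if the arities and the number of digest blocks are bounded, the depth
must be $\Omega(\log l)$. The same bounds follow for keyed collision-resistant
hashing and for universal one-way hashing.
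\end{abstract}

\section{Introduction}

A hash mode turns an inner function $f$, which accepts short inputs, into a
function $H$ on long messages. The tree modes of Merkle and
Damg{\aa}rd~\cite{Mer80,Dam89} do so in logarithmic parallel time, and their
security proof asks only that $f$ be collision resistant. Atighehchi and
Rolland~\cite{AR15} determined the fastest trees with all leaves at the same
depth when a call on $a$ blocks costs $a$ units of time, and then minimized the
number of processors. Atighehchi~\cite{Ati16a,Ati16b} went on to other shapes of
trees. These results leave open whether the best mode is a tree at all. A
designer may encode the message, combine chaining values, make many redundant
calls, or precompute a key.

When $f$ is a random function, this freedom does help. The mode $T_5$ hashes five
blocks with three calls of arity two, where a tree hashes
four~\cite{DKMN21}. Maurer and Tessaro~\cite{MT07} extend the domain in two
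rounds of calls, and Haitner, Ishai, Omri and Shaltiel~\cite{HIOS15} obtain
collision resistance for any polynomial length in a single round. Thus no
logarithmic bound on the depth follows from query-efficient attacks against
modes built on a random function. We ask what is possible when the proof may
only assume that $f$ is collision resistant.

One may also hope to save time by asking less of $H$. Signatures only need a
universal one-way hash function (UOWHF), and the trees of Naor and
Yung~\cite{NY89} and of Bellare and Rogaway~\cite{BR97} extend the domain of such
a function in logarithmic depth. The lower bounds known in this area concern
other resources. Mironov~\cite{Mir01} and Sarkar~\cite{Sar04} bound the key length
of modes based on masking. The works~\cite{KST99,GGKT05,BH13} bound the number of
calls needed to build a UOWHF from a one-way permutation or function. Recently,
Christ \emph{et al.}~\cite{CKMMP26} showed that Merkle trees asymptotically
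minimize the number of verifier queries of a vector commitment in the random
oracle model; this concerns local openings, and not the computation of the
digest. We know of no earlier lower bound on the depth of general keyed modes, or
of modes which aim only at second-preimage resistance.

In this paper we grant the designer the strong assumption, collision resistance
of $f$, and ask for the weak conclusion, second-preimage resistance of $H$ for a
random key and a random message. We consider modes with a fixed schedule of
polynomially many calls and a polynomial, fully black-box
reduction~\cite{RTV04}. Let $N$ be the block length, which is also the output
length of $f$, let $l$ be the number of message blocks, and let $d$ be the depth.
For large $N$, our results are the following.
\begin{itemize}
\item If $l^2d^3\log N=o(N)$, the schedule contains a hash forest with $l$ leaves
and at most one root per digest block (Theorem~\ref{thm:main}). The same holds at
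any depth if $l^5\log N=o(N)$. The forest uses a subset of the original calls, at
their original times and on their original processors.
\item For a one-block digest and $l\le\sqrt N/\log^3N$, the running time computed
in~\cite{AR15} is optimal among all such modes working in rounds
(Corollary~\ref{cor:time}).
\item With arities at most $a$ and a digest of $v$ blocks, the depth is at least
$\log_a(l'/v)$, where $l'=\min(l,\lfloor\sqrt N/\log^3N\rfloor)$
(Corollary~\ref{cor:depth}). For constant $a$ and $v$ and every polynomial $l$,
this is $\Omega(\log l)$. In that setting, the depth of the classical trees is
optimal up to a constant factor, both for collision resistance and for UOWHFs.
\end{itemize}
For instance, six blocks can be hashed in five units of time by a round of arity
three followed by a round of arity two. No choice of keys, encodings or additional
processors gives four units with a black-box proof. The results are asymptotic in
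$N$, and our constants give no numerical bound for $N=256$.

The proof gives the reduction an inefficient adversary, in the manner of
Simon~\cite{Sim98}. The closest earlier argument is Pietrzak's lower bound for
combiners~\cite{Pie08}, whose adversary returns only collisions of the construction
whose evaluation does not reveal the collisions that the reduction needs. A
second-preimage adversary faces a further difficulty. The reduction chooses both
the key and the message, so it can plant values in them, and it can learn from a
refusal to answer. We first show that a schedule without a tree leaves very many
second preimages which are almost unrelated. We then show how to release one of
them without revealing much about any unseen value of $f$. Along the way we use
the learning of likely queries~\cite{IR89,BM07}, the passage to a spread subfamily
familiar from sunflower lemmas~\cite{ALWZ21}, and a notion of stability borrowed
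from differential privacy~\cite{DMNS06}.

Section~\ref{sec:prelim} gives the model and the main theorem. The two halves of
the proof occupy Sections~\ref{sec:exist} and~\ref{sec:release}.
Section~\ref{sec:time} derives the bounds on running time, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two, except for $\ln$. A message has $L=lN$ bits and a
digest has $vN$ bits, with $1\le v<l$. The inner function $f$ maps the bit strings
up to some fixed length to $\{0,1\}^N$.

\subsection{Schedules and tree structures}

A \emph{schedule} consists of calls numbered $1,\dots,t$, with $t\ge1$. Call $i$ has
an arity $a_i\ge2$ and an index $\pi(i)<i$, and it may use the outputs of the calls
$1,\dots,\pi(i)$. Any timetable in which a call receives its input when it starts
and delivers its output when it ends gives a schedule: number the calls in order of
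completion, and let $\pi(i)$ be the number of calls completed when $i$ starts. The
\emph{level} of call $i$ is $\lev(i)=1+\max_{j\le\pi(i)}\lev(j)$, an empty maximum
being zero. The \emph{depth} $d$ is the largest level.

We give $v$ \emph{slots} to the digest and $a_j$ slots to call $j$. A \emph{forest}
in the schedule is a set $D$ of calls, together with an assignment of distinct
slots to its members. Call $i$ may occupy a slot of the digest, or a slot of a call
$j\in D$ with $i\le\pi(j)$. The free slots are the \emph{leaves}, and there are
\[
v+\sum_{j\in D}(a_j-1)
\]
of them. The \emph{capacity} of the schedule is the largest number of leaves of a
forest. If it is at least $l$, we can put the message blocks in $l$ leaves and zero
blocks in the others. This is an ordinary tree mode on the same timetable, and each
of its collisions yields a collision of $f$.

\subsection{Security of hash modes}

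A \emph{mode} on a schedule has a randomized algorithm $\Gen^f$ which outputs a key
$k$. Its coins are secret and its calls are not part of the schedule. On a message
$m$, the input $x_i$ of call $i$ is a string of at most $a_iN$ bits, and the output is
$y_i=f(x_i)$. The input $x_i$ is an arbitrary function of
$(k,m,y_1,\dots,y_{\pi(i)})$. The digest $h=H_k^f(m)$ is an arbitrary function of
$(k,m,y_1,\dots,y_t)$. The \emph{trace} of $m$ is the set $T(m)=\{x_1,\dots,x_t\}$.

One integer $q$ will bound all resources. We assume that $t$, $L$, the key length
and the number of queries of $\Gen$ are at most $q$.

\begin{definition}
A function $\Adv$ \emph{breaks} $H^f$ if, for $k\gets\Gen^f$ and uniform $m$, with
probability at least $1/2$ the value $\Adv(k,m)$ is a message $m'\ne m$ with
$H_k^f(m')=H_k^f(m)$. A \emph{$q$-reduction} is a randomized classical algorithm
$\Red$, making at most $q$ queries to $f$ and $\Adv$, which outputs a collision of $f$
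with probability at least $1/q$ for every $f$ and every $\Adv$ that breaks $H^f$.
\end{definition}

Such an $\Adv$, run on a uniform message, also breaks collision resistance and
universal one-wayness. A polynomial, fully black-box proof of either property
therefore gives a $q$-reduction with $q$ polynomial in $N$. Reductions to the
second-preimage resistance or universal one-wayness of $f$ are covered, since they
output collisions. So are keyed inner functions, since these may ignore their key.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. If a mode has a
$q$-reduction and
\begin{equation}\label{eq:range}
l^2d^3\log q\le cN,
\end{equation}
then its schedule has capacity at least $l$.
\end{theorem}

Until the end of Section~\ref{sec:release} we assume~\eqref{eq:range}, with $c$
sufficiently small. Since $q\ge N\ge1/c$, both $q$ and $N$ are then large.

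\subsection{Sunflowers and masks}

An \emph{explorer} is a deterministic algorithm which, given $u=(k,m)$, queries $f$
on a set $K(u)\supseteq T(m)$ of at most $2^{N/4}$ inputs. Relative to a set $K$ of
inputs, the \emph{petal} of a message $m'$ is $T(m')\setminus K$, and its \emph{new
outputs} are the images of its petal. We call $m'$ a \emph{candidate} if it is a
second preimage of $m$, the function $f$ is injective on its petal, and none of its
new outputs lies in $f(K)$. A \emph{sunflower} is a sequence of candidates in which no
two terms have a new output in common. Its petals are pairwise disjoint, and a
candidate with an empty petal may be repeated.

Let $M=q^{100l}$. Theorem~\ref{thm:main} follows at once from two propositions.

\begin{proposition}\label{prop:exist}
If the capacity is less than $l$, there is an explorer such that, with probability at
least $0.98$ over uniform $f$, $k\gets\Gen^f$ and uniform $m$, there is a sunflower of
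$M$ terms relative to $K(k,m)$.
\end{proposition}

\begin{proposition}\label{prop:release}
If such an explorer exists, the mode has no $q$-reduction.
\end{proposition}

Both proofs use the following device. Let $f$ be uniform, possibly apart from fixed
values on a set $K_0$. Independently, each input is \emph{masked} with probability
$1/(2t)$. A given set of at most $t$ inputs is thus entirely unmasked with probability at
least $1/2$. We write $\xi$ for $f$ together with the set of masked inputs, and $\xi^x$
for the result of masking $x$ in $\xi$.

\begin{lemma}\label{lem:mask}
Let $x\notin K_0$, let $Y$ be a set of outputs, and let $g\ge0$ be a function such that
$g(\xi^x)$ does not depend on $f(x)$. Then
\[
\E\bigl[g(\xi^x)\,\mathbf 1_{f(x)\in Y}\bigr]\le 2t|Y|2^{-N}\,\E[g(\xi)].
\]
In particular, if $g(\xi)$ is the probability of some view given $\xi$, and
$g(\xi)\le g(\xi^x)$ for all $\xi$, then
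$\Pr[f(x)\in Y\mid\text{view}]\le2t|Y|2^{-N}$.
\end{lemma}

\begin{proof}
The left side equals $|Y|2^{-N}\E[g(\xi^x)]$, and
$\E[g(\xi^x)]=\E[g(\xi)\mid x\text{ is masked}]\le2t\,\E[g(\xi)]$. \qed
\end{proof}

\section{Second preimages in the absence of a tree}\label{sec:exist}

In this section the capacity is less than $l$. We set
\[
r=7ld,\qquad \sigma=100r\log q,\qquad \delta=5d\sigma .
\]
By~\eqref{eq:range}, we have $(r+1)\delta\le N/2$ and $\sigma\le N/100$. Until
Section~\ref{sec:keys}, the key is fixed, the values of $f$ are fixed on a set $K_0$ of
at most $2^{N/4}$ inputs, and $f$ is uniform elsewhere.

\subsection{Regular messages}

The \emph{features} of a message are $h,x_1,y_1,\dots,x_t,y_t$. Given $f$, a message
$m$ and a set $A$ of features, the \emph{$A$-class} of $m$ is the set of messages which
agree with $m$ on $A$. We denote its size by $Z(A)$, and put
\[
s(A)=L-\log Z(A),\qquad s(X\mid A)=s(A,X)-s(A)\ge0 .
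\]
Thus $s(X\mid A)$ is the number of bits lost by fixing the feature $X$ after $A$. Since
$x_i$ determines $y_i$,
\begin{equation}\label{eq:chain}
s(x_i\mid A)=s(y_i\mid A)+s(x_i\mid A,y_i).
\end{equation}
For a set $S$ of calls, $x_S$ denotes $(x_j)_{j\in S}$, and $S_n$ is the set of calls
of $S$ of level at most $n$. The next algorithm collects the inputs that are easy to
guess from $x_S$.

\algo{\textbf{Algorithm 1}\\
INPUT: a set $S$ of calls and values for $x_S$.\\
OUTPUT: sets of inputs $K_0=P_0\subseteq P_1\subseteq\dots\subseteq P_d$.\\[2pt]
For $n=1,\dots,d$:
\begin{enumerate}
\item Query $f$ on $P_{n-1}$. Let $\alpha$ denote probability over a uniform message and
a uniform inner function which agrees with $f$ on $P_{n-1}$.
\item Obtain $P_n$ by adding every $x$ such that, for some call $i$ of level $n$,
\[\alpha(x_i=x\mid x_{S_n}\text{ has the given values})\ge2^{-N/5}.\]
If the condition has probability zero, add nothing.
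\end{enumerate}
Finally, query $f$ on $P_d$.}

We write $P_n(S)$ for these sets when the given values are those of $m$, and
$P(S)=P_d(S)$. At most $t2^{N/5}$ inputs are added to $K_0$.

Call $i$ is \emph{fresh} if $x_i\notin K_0\cup\{x_1,\dots,x_{i-1}\}$. The message $m$ is
\emph{clean} if no input of $T(m)\setminus K_0$ has the same image as a different input
of $K_0\cup T(m)$. It is \emph{regular} if it is clean and the following statements hold
for all calls $i$, all sets $A,B$ of at most $r+2$ features, and all sets $S$ of at most
$r$ calls.
\begin{description}
\item[(R1)] If $A\subseteq B$, then $s(X\mid B)\le s(X\mid A)+\sigma$ for every feature $X$.
\item[(R2)] $s(h)\le vN+\sigma$ and $s(x_i)\le a_iN+\sigma$.
\item[(R3)] If $i$ is fresh and $A$ consists of inputs $x_j$ with $\pi(j)<i$, then
$s(x_i\mid A,y_i)\le\sigma$ or $s(y_i\mid A)\ge N-\sigma$.
\item[(R4)] If $n=\lev(i)$ and $x_i\notin P_n(S)$, then either
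$s(x_i\mid x_{S_n})\ge N/6$, or some call $j$ of level less than $n$ satisfies
$x_j\notin P_{n-1}(S)$ and $s(x_j\mid x_{S_n},x_i)\le\sigma$.
\end{description}

\begin{lemma}\label{lem:regular}
A uniform message is regular with probability at least $0.999$ over $f$ and $m$.
\end{lemma}

\begin{proof}
The output of a fresh call is uniform given the earlier outputs. So $m$ fails to be
clean with probability at most $t(t+|K_0|)2^{-N}$. Let $\tau=\sigma/3$. We say that an
event \emph{usually} holds if it fails with probability at most
$2^{-\tau}\le q^{-33r}$. There are at most $q^{3r}$ sets of at most $r+2$ features, and
the argument below uses at most $q^{8r}$ such events in all. A union bound then
completes the proof.

\smallskip\noindent\emph{(R1).}
Fix $f$ and a $B$-class. The average of $2^{s(X\mid B)-s(X\mid A)}$ over this class is
the sum of $Z(A,X)/Z(A)$ over the values that $X$ takes on it. This sum is at most one,
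and Markov's inequality applies.

\smallskip\noindent\emph{(R2).}
A feature with at most $2^b$ possible values usually has $s\le b+\tau$. Take $b=vN$ or
$b=a_iN+1$.

\smallskip\noindent\emph{(R3).}
Fix $m$ and its first $i-1$ outputs, with $i$ fresh. This fixes $x=x_i$ and the values of
$A$. Fix also $f$ outside $x$. Let $E$ be the set of messages whose first $i$ inputs
differ from $x$ and which agree with $m$ on $A$. Neither $E$ nor the $i$-th outputs of its
members depend on the uniform value $f(x)$. So usually at most
$2^{\tau-N}|E|\le2^{\tau-N}Z(A)$ members of $E$ have $i$-th output $f(x)$.

A clean message in the $(A,y_i)$-class of $m$ either has $i$-th input $x$, or does not
query $x$ at all and lies in $E$. Moreover, usually either $m$ is not clean or the clean
messages make up a fraction at least $2^{-\tau}$ of this class. Hence, for clean $m$,
\[
Z(A,y_i)\le2^\tau\bigl(Z(A,x_i)+2^{\tau-N}Z(A)\bigr)
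\le2^\sigma\max\bigl(Z(A,x_i),\,2^{-N}Z(A)\bigr).
\]
This is (R3).

\smallskip\noindent\emph{(R4).}
Let $\mathbf a$ be a possible value of $x_{S_n}$. At step $n$ of Algorithm~1 run on
$\mathbf a$, let $\alpha(\mathbf a)$ be the probability of $x_{S_n}=\mathbf a$, and let
$\alpha(\mathbf a,x)$ be the probability that in addition $x_i=x$. These are conditional
probabilities given the answers received by the algorithm. Therefore
\begin{equation}\label{eq:alpha}
\sum_{\mathbf a}\E_f\,\alpha(\mathbf a)=\sum_{\mathbf a,x}\E_f\,\alpha(\mathbf a,x)=1 .
\end{equation}
The classes of size less than $2^{L-\tau}\alpha(\mathbf a)$ thus cover an expected
fraction at most $2^{-\tau}$ of the messages. For the value $\mathbf a$ taken at $m$, we
usually have
\begin{equation}\label{eq:lower}
Z(x_{S_n})\ge2^{L-\tau}\alpha(\mathbf a).
\end{equation}

Say that two messages with the same values $(\mathbf a,x)$ are \emph{separated} if their
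calls of level less than $n$ have no input in common outside $P_{n-1}$. These calls
determine $x_{S_n}$ and $x_i$. Given the answers on $P_{n-1}$, the probability that $f$
agrees with two assignments on disjoint sets outside $P_{n-1}$ is the product of the two
probabilities. Summing over pairs of messages and of assignments, the conditional
expectation of the number of ordered separated pairs with values $(\mathbf a,x)$ is at
most $(2^L\alpha(\mathbf a,x))^2$. Let $Z^\circ$ be the number of messages separated from
$m$. By~\eqref{eq:alpha}, the expectation of $Z^\circ/(2^L\alpha(\mathbf a,x))$ over $f$
and $m$ is at most one. So usually
\begin{equation}\label{eq:upper}
Z^\circ\le2^{L+\tau}\alpha(\mathbf a,x).
\end{equation}

Call an input \emph{popular} in an $(x_{S_n},x_i)$-class if it lies in the traces of a
fraction at least $1/(2t)$ of that class. A class has at most $2t^2$ popular inputs. For
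each $j$ it is therefore usually true that, if $x_j$ is popular in the class of $m$, then
$s(x_j\mid x_{S_n},x_i)\le\tau+\log(2t^2)\le\sigma$.

Now suppose that $x_i\notin P_n(S)$ and $s(x_i\mid x_{S_n})<N/6$. The first assumption
gives $\alpha(\mathbf a,x)<2^{-N/5}\alpha(\mathbf a)$. By~\eqref{eq:lower}
and~\eqref{eq:upper},
\[
Z(x_{S_n},x_i)>2^{-N/6}\,2^{L-\tau}\alpha(\mathbf a)
>2^{N/30-2\tau}Z^\circ\ge2Z^\circ .
\]
So at least half of the class is not separated from $m$. One of the inputs
$x_j\notin P_{n-1}(S)$ with $\lev(j)<n$ is then popular, and (R4) follows. \qed
\end{proof}

\subsection{Growing a forest}

We start from the messages which have the digest of $m$. An output shared by many of them
is an obstacle to a sunflower, and we remove it by fixing an input. The steps which lose
many bits will turn out to be the nodes of a forest.

\algo{\textbf{Algorithm 2}\\
INPUT: the whole function $f$ and a regular message $m$.\\
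OUTPUT: a set $S$ of calls.\\[2pt]
Start with $S=D=\emptyset$, and write $B$ for the features $(h,x_S)$. While $|S|<r$ and
some fresh call $i$ satisfies $x_i\notin P(S)$ and $s(y_i\mid B)\le2\sigma$, take the
first such $i$.
\begin{itemize}
\item \emph{Node step.} If $s(x_i\mid B,y_i)>2\sigma$, add $i$ to $S$ and to $D$.
\item \emph{Auxiliary step.} Otherwise, add to $S$ the first call $j$ such that
$s(x_j\mid B)\le\delta$ and $s(x_j\mid x_{S_{\lev(j)}})\ge N/6$.
\end{itemize}}

\begin{lemma}\label{lem:forest}
Algorithm~2 is well defined. It stops with $|S|<r$ and $Z(h,x_S)\ge2^{N/2}$.
\end{lemma}

\begin{proof}
\emph{Auxiliary steps.}
In such a step $s(x_i\mid B)\le4\sigma$, by~\eqref{eq:chain}. Apply (R4) to $i$. In its
first case we can take $j=i$. In its second case we get a call $j$ of lower level, with
$x_j\notin P_{\lev(j)}(S)$, and (R1) gives
\[
s(x_j\mid B)\le s(x_i\mid B)+s(x_j\mid B,x_i)\le s(x_i\mid B)+2\sigma .
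\]
We then apply (R4) to $j$, and so on. After at most $d-1$ descents the first case occurs,
at a call with $s(x_j\mid B)\le(2d+2)\sigma\le\delta$. So the required call exists.

For each level $n$, the quantity $s(x_{S_n})$ lies in $[0,L]$ and never decreases. It grows
by at least $N/6$ at each auxiliary step which adds a call of level $n$. Hence there are at
most $6ld$ auxiliary steps. Note that a step of either kind adds a call not yet in $S$.

\smallskip\noindent\emph{Node steps.}
By (R3) with $A=\emptyset$, (R2) and~\eqref{eq:chain}, we have
$s(x_i\mid y_i)\le(a_i-1)N+2\sigma$. With (R1) this gives
\begin{equation}\label{eq:node}
s(x_i\mid B)\le2\sigma+s(x_i\mid B,y_i)\le(a_i-1)N+\delta .
\end{equation}

\smallskip\noindent\emph{The set $D$ is a forest.}
Fix $p\in\{1,\dots,t\}$. During the run, let $A$ be the set of features $x_j$ with $j\in S$
and $\pi(j)<p$, and let $\psi=s(B)-s(A)\ge0$. Initially $\psi\le vN+\sigma$, and an
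auxiliary step increases $\psi$ by at most $\delta$. For a node step at $i$ there are three
cases.
\begin{itemize}
\item If $p\le\pi(i)$, the increase is at most $(a_i-1)N+\delta$, by~\eqref{eq:node}.
\item If $i<p$, the increase is $s(x_i\mid B)-s(x_i\mid A)\le\sigma$, by (R1).
\item If $\pi(i)<p\le i$, then (R1) gives
$s(x_i\mid A,y_i)\ge s(x_i\mid B,y_i)-\sigma>\sigma$. So $s(y_i\mid A)\ge N-\sigma$, by
(R3). By~\eqref{eq:chain}, the increase is
\[
\bigl(s(y_i\mid B)-s(y_i\mid A)\bigr)+\bigl(s(x_i\mid B,y_i)-s(x_i\mid A,y_i)\bigr)
\le-N+4\sigma .
\]
\end{itemize}
Summing over at most $r$ steps, we obtain
\[
0\le vN+N\sum_{j\in D,\ \pi(j)\ge p}a_j-N\,\bigl|\{i\in D:i\ge p\}\bigr|+(r+1)\delta .
\]
Since $(r+1)\delta<N$, it follows that
\[
\bigl|\{i\in D:i\ge p\}\bigr|\le v+\sum_{j\in D,\ \pi(j)\ge p}a_j .
\]
The right side is the number of slots open to call $p$. Hence every nonempty subset of $D$
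has at least as many open slots as members, as we see by taking for $p$ its least element.
By Hall's marriage theorem~\cite{Hal35}, the calls of $D$ can be assigned distinct slots.

\smallskip\noindent\emph{Conclusion.}
The capacity is less than $l$, so $v+\sum_{j\in D}(a_j-1)\le l-1$. Thus $|D|<l$ and
$|S|<6ld+l\le r$. Adding the losses of all the steps gives
$s(B)\le(l-1)N+(r+1)\delta\le L-N/2$. \qed
\end{proof}

\subsection{Building the sunflower}

Algorithm~2 needs the whole of $f$, but an explorer can try all its possible results. Let
\[
K(m;K_0)=T(m)\cup\bigcup_{|S|<r}P(S).
\]
This set is computed by querying only its own elements, and it adds at most
$2^{\sigma+N/5}$ inputs to $K_0$.

\begin{lemma}\label{lem:sunflower}
With probability at least $0.99$ over $f$ and $m$, there is a sunflower of $2M$ terms
relative to $K=K(m;K_0)$.
\end{lemma}

\begin{proof}
Call $m'$ \emph{exposed} if some input of $K$ outside $K_0\cup T(m)\cup T(m')$ has its image
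in $f(T(m'))$. We first show that exposed messages are rare. Fix $S$, and let $C$ be the
$(h,x_S)$-class of $m$. Draw the masks, and draw $m'$ uniformly among the members of $C$
whose inputs outside $K_0\cup T(m)$ are unmasked; $m$ is one of them. Reveal $m$, $m'$ and
their outputs, and then compute $K$.

Masking an input not yet seen only shrinks the set from which $m'$ was drawn, and makes that
set independent of the image of this input. By Lemma~\ref{lem:mask}, $m'$ is exposed with
probability at most $2^{N/4}\cdot2t^2\,2^{-N}$. Given $f$ and $m$, each member of $C$ is
drawn with probability at least $1/(2|C|)$. So the expected fraction of exposed members is at
most $4t^22^{-3N/4}$. By Markov's inequality, with probability at least $0.999$ this fraction
is at most $2^{-N/2}$ for every $S$ of size less than $r$.

Now let $m$ be regular and let $S$ be the result of Algorithm~2. Let $C^*$ be the set of
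regular members of $C$ on which the algorithm also returns $S$. For each fixed $S$, the
probability that $m$ has result $S$ and that $|C^*|<2^{-\sigma}|C|$ is at most $2^{-\sigma}$.
There are at most $q^{3r}$ sets $S$. Altogether, with probability at least $0.99$, the message
$m$ is regular, the bound on exposed members holds, and $|C^*|\ge2^{-\sigma}|C|$.

All members of $C^*$ have the same set $P(S)\subseteq K$. Let $x$ be in the petal of
$m'\in C^*$, and let $i$ be the first call of $m'$ with input $x$. This call is fresh and
$x\notin P(S)$. Since Algorithm~2 stopped on $m'$, fewer than $2^{-2\sigma}|C|$ members of $C$
have $i$-th output $f(x)$. So any given value is a new output of at most $t2^{-2\sigma}|C|$
members of $C^*$.

We choose $2M$ members of $C^*$ in turn. Each must differ from $m$, must not be exposed, and
must have no new output in $f(T(m))$ or among the new outputs of the earlier choices. As
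$|C|\ge2^{N/2}$, the number of excluded members is at most
\[
\bigl(2\cdot2^{-N/2}+2Mt^2\,2^{-2\sigma}\bigr)|C|<2^{-\sigma}|C| ,
\]
so the choice is always possible. A chosen $m'$ is clean. Hence an input of its petal collides
with no other input of $K_0\cup T(m')$, and by the choice of $m'$ it collides with no other
input of $K$ either. Thus $m'$ is a candidate. \qed
\end{proof}

\subsection{The case of a generated key}\label{sec:keys}

\begin{proof}[of Proposition~\ref{prop:exist}]
Let $G$ be the set of queries of $\Gen$. For independent uniform messages $m_1,m_2,\dots$,
define $K^0=\emptyset$ and $K^{j+1}=K(m_{j+1};K^j)$. The explorer draws $j$ uniformly in
$\{0,\dots,100q-1\}$, computes $K_0=K^j$, and then computes $K=K(m;K_0)$. It makes at most
$100q\,2^{\sigma+N/5}\le2^{N/4}$ queries. At most $q$ of the sets $K^{j+1}\setminus K^j$ meet
$G$, and $m$ can play the role of $m_{j+1}$. So $K$ avoids $G\setminus K_0$ with probability at
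least $0.99$.

Let $f'$ be obtained by resampling $f$ on $G\setminus K_0$. Given the run of $\Gen$ and the
computation of $K_0$, the function $f'$ is uniform outside $K_0$. So
Lemma~\ref{lem:sunflower} applies to it. If $K$ avoids $G\setminus K_0$, the explorer computes
the same set under $f$ and under $f'$. At most $q$ petals of a sunflower for $f'$ meet
$G\setminus K_0$, and the other terms form a sunflower for $f$. Since $2M-q\ge M$, the explorer
succeeds with probability at least $0.98$. We fix its coins by averaging. \qed
\end{proof}

\section{Releasing second preimages safely}\label{sec:release}

We fix an explorer as in Proposition~\ref{prop:exist}, and set $\Gamma=q^{10}$ and
$\eta=q^{-2}$. By~\eqref{eq:range}, $M\le2^{N/4}$. We draw $\xi$ with $f$ uniform everywhere.

\subsection{The adversary}

For $u=(k,m)$, let $F=F(u)$ be the set of candidates, relative to $K(u)$, whose petal is
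unmasked. Let $F-x$ be the set of members of $F$ whose petal does not contain $x$. If
$x\notin K(u)$, masking $x$ replaces $F$ by $F-x$. Neither this set nor the new outputs of its
members depend on $f(x)$.

A member \emph{avoids} a set $Y$ of outputs if it has no new output in $Y$. Let $\lambda_J(F)$ be
the least integer $\lambda\ge0$ such that some set of at most $J$ outputs is avoided by fewer than
$2^\lambda$ members. It lies in $[0,L]$ and is nonincreasing in $J$. By adding $f(x)$ to such a
set, we see that
\begin{equation}\label{eq:lambda}
\lambda_{J+1}(F)\le\lambda_J(F-x)\le\lambda_J(F).
\end{equation}

\algo{\textbf{Algorithm 3} (one \emph{trial})\\
INPUT: a pair $u$ and a scale $j\in\{1,\dots,4l\}$.\\
OUTPUT: a member of $F$, or $\bot$.
\begin{enumerate}
\item Draw an integer $J$ uniformly in $[\Gamma^{2j-1},2\Gamma^{2j-1})$. Set
$\theta=\Gamma^{-2j}$ and $w=2^{N/4-\lambda_J(F)}$.
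\item Consider the nonnegative weights $\mu$ on $F$ which have total mass at most $1/2$ and which,
for each $y$, give mass at most $\theta$ to the members having $y$ as a new output. Take the one
which maximizes
\[\Phi(\mu)=\sum_{m'\in F}\mu(m')\Bigl(1+\ln\frac{w}{\mu(m')}\Bigr).\]
\item Return $m'$ with probability $\mu(m')$, and $\bot$ with the remaining probability, denoted
$\mu(\bot)$.
\end{enumerate}}

The function $\Phi$ is strictly concave, with partial derivatives $\ln(w/\mu(m'))$. So the maximizer
is unique and positive on $F$. It is also at most $w$, since lowering a weight preserves the
constraints. Note that $\theta\le\Gamma^{-2}$ and $J\theta\le2/\Gamma$.

On input $u$, the adversary $\Adv$ runs five trials at each scale and returns the first answer other
than $\bot$, if there is one. Its coins are drawn once and for all, independently for each $u$.

\begin{lemma}\label{lem:success}
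With probability at least $0.8$ over $\xi$ and these coins, $\Adv$ breaks $H^f$.
\end{lemma}

\begin{proof}
Suppose that $u$ has a sunflower of $M$ terms. Its petals are unmasked independently, each with
probability at least $1/2$. By Hoeffding's inequality, at least $M/4>\Gamma^{8l+1}$ of its terms lie in
$F$, except with probability $e^{-M/8}$. Then $\lambda_J(F)\ge1$ for all $J\le\Gamma^{8l+1}$. As
$L=4l\cdot N/4$, some scale $j$ satisfies
\[
\lambda_{\Gamma^{2j-1}}(F)-\lambda'\le N/4,\qquad\text{where }\lambda'=\lambda_{\Gamma^{2j+1}}(F).
\]
At this scale, the constraint is tight for at most $t/(2\theta)\le\Gamma^{2j+1}$ outputs. So at least
$2^{\lambda'-1}$ members avoid all of these outputs. If the total mass were less than $1/2$, each such
member would have weight $w$, by optimality. The mass would then be at least $w2^{\lambda'-1}\ge1/2$, a
contradiction. Hence each trial at this scale succeeds with probability $1/2$.

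The average success probability of $\Adv$ is thus at least $(0.98-e^{-M/8})\cdot31/32\ge0.9$. Markov's
inequality, applied to the failure probability, gives the lemma. \qed
\end{proof}

\subsection{Properties of a trial}

Fix $\xi$, $u$, $j$ and $J$. Let $\mu^x$ be the maximizer for $F-x$, with the same $w$ and $\theta$. An
input $x$ is \emph{sensitive} for the trial if the answer is a member $m'$ of $F-x$ with
$\mu(m')>e^\eta\mu^x(m')$.

\begin{lemma}\label{lem:stable}
Each input is sensitive with probability at most $6q^5\theta$, and the expected number of sensitive inputs
is at most $3q^6$. Moreover $\mu(\bot)\le e^\eta\mu^x(\bot)$ for every $x$.
\end{lemma}

\begin{proof}
All terms of $\Phi(\mu)$ are nonnegative. By concavity, a set of members of mass $p$ contributes at most
$p(1+\ln(w2^L/p))$. This bound increases with $p\le1$, since $w2^L\ge1$. Let $\kappa(x)$ be the
contribution of the members whose petal contains $x$; their mass is at most $\theta$. As $w$ and $1/\theta$
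are at most $2^{N/4}$,
\[
\kappa(x)\le2L\theta,\qquad \sum_x\kappa(x)\le t\,\Phi(\mu)\le tL .
\]
Let $\nu$ be the restriction of $\mu$ to $F-x$. It is feasible for $F-x$, so
$\langle\nabla\Phi(\mu^x),\nu-\mu^x\rangle\le0$. Also, $\mu^x$ is feasible for $F$. Hence
\begin{equation}\label{eq:bregman}
\sum_{F-x}\Bigl(\nu\ln\frac{\nu}{\mu^x}-\nu+\mu^x\Bigr)
\le\Phi(\mu^x)-\Phi(\nu)\le\Phi(\mu)-\Phi(\nu)=\kappa(x).
\end{equation}
Each term on the left is nonnegative. A term with $\nu>e^\eta\mu^x$ is at least
$(\eta-1+e^{-\eta})\nu\ge\eta^2\nu/3$. So $x$ is sensitive with probability at most $3q^4\kappa(x)$, which
gives the first two assertions.

Let $a,b\le1/2$ be the total masses of $\nu$ and $\mu^x$. By the log-sum inequality, the left side
of~\eqref{eq:bregman} is at least $a\ln(a/b)-a+b\ge(b-a)^2$. Since $\mu^x(\bot)\ge1/2$, we get
\[
\mu(\bot)-\mu^x(\bot)\le b-a\le\sqrt{2L\theta}\le\eta/2\le\eta\,\mu^x(\bot).
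\]
This proves the last assertion. \qed
\end{proof}

For a sensitive input we need a cruder comparison. It comes from a \emph{pruning} of $F$, which is used only
in the analysis. Take $4J$ independent uniform orders on the messages. For each order in turn, if some members
remain, call the first of them a \emph{pick}, and discard all members which have a new output in common with
it. Let $U$ be the set of members left at the end.

\begin{lemma}\label{lem:prune}
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-J/2}$, we have $w|U|\le2^{N/4+1}$.
\item[(b)] If $x$ is in the petal of no pick, pruning $F-x$ with the same orders gives the same picks and leaves
$U-x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_J(F)$, and let $Y$ be a set of at most $J$ outputs avoided by fewer than $2^\lambda$ members.
While more than $2^{\lambda+1}$ members remain, the next pick has a new output in $Y$ with probability at least
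$1/2$. This can happen at most $J$ times, because two picks have no new output in common. So $|U|>2^{\lambda+1}$
has probability at most $\Pr[\mathrm{Bin}(4J,1/2)\le J]\le e^{-J/2}$. This gives (a). For (b), removing members
which are never picked does not change the first remaining member at any step. \qed
\end{proof}

The bound $\theta$ keeps an answer away from any polynomial list of outputs. The explored sets are too large for
this argument, and we treat them separately. A member of $F(u)$ \emph{clashes} with $u'$ if one of its new outputs
is the image of an input of $K(u')$ outside its petal.

\begin{lemma}\label{lem:clash}
With probability at least $1-q^{-2}$ over $\xi$, the following holds for all $u,u',j,J$: the members of $F(u)$ which
clash with $u'$ have mass at most $q^{-6}$ under $\mu$.
\end{lemma}

\begin{proof}
Fix $u,u',j,J$, and consider the following experiment. Draw $\xi$, run the explorer on $u$, and prune $F(u)$. If
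$U\ne\emptyset$, draw $q$ independent uniform samples from $U$. Reveal the orders, the picks, the samples and their
outputs. Finally run the explorer on $u'$. A \emph{hit} is a query of this last run, on an input not seen before,
whose answer is a new output of a sample.

Given $\xi$ and the orders, a view containing samples has probability zero or $|U|^{-q}$. By
Lemma~\ref{lem:prune}(b), masking an unseen input cannot decrease this probability. By Lemma~\ref{lem:mask}, each
query is a hit with conditional probability at most $2t\cdot qt\cdot2^{-N}$. So
\[
\Pr[\text{at least $q$ hits}]\le\bigl(2q^3\,2^{-3N/4}\bigr)^q .
\]

Now fix a value of $\xi$ for which the clashing mass exceeds $q^{-6}$. With probability at least $1/2$ we have
$w|U|\le2^{N/4+1}$. Before each sample, consider the clashing members which have no new output in common with a pick
or an earlier sample. They lie in $U$, and their mass is at least $q^{-6}-(4J+q)t\theta\ge q^{-6}/2$. Since
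$\mu\le w$, the sample is one of them with probability at least $q^{-6}2^{-N/4-2}$.

Suppose that this happens for all $q$ samples. The inputs responsible for the clashes have distinct images. Each lies
outside $K(u)$, by the definition of a candidate. It also lies outside the petal of its own sample, and outside the
petals of the picks and of the other samples, which have different new outputs. So there are at least $q$ hits.

Comparing the two estimates, such values of $\xi$ have probability at most $2(8q^9\,2^{-N/2})^q\le2^{-qN/4}$. There
are at most $2^{6q}$ tuples $(u,u',j,J)$, and a union bound ends the proof. \qed
\end{proof}

\subsection{Security of the inner function}

\begin{proof}[of Proposition~\ref{prop:release}]
Let $\Red$ be a $q$-reduction. By Lemma~\ref{lem:success}, it finds a collision with probability at least $0.8/q$ over
$\xi$ and all coins. We show that this probability is $O(q^{-2})$, a contradiction.

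We may assume that $\Red$ repeats no query, and we let it query the two inputs that it outputs. For each query $u$ to
$\Adv$, we run the explorer on $u$ and then all $20l$ trials. There are at most $20lq\le q^2$ trials in all. A
\emph{direct query} is a query to $f$ by $\Red$ or by the explorer. The \emph{view} consists of the answers to the
direct queries and to the trials, together with the values of $f$ on the petals of the latter. At most
$Q=q^32^{N/4}$ inputs are ever seen.

\smallskip\noindent\emph{Good trials.}
We attach an independent pruning to each trial; its picks are not part of the view. A trial is \emph{good} if the
following conditions hold. Each is followed by a bound on the probability that it fails.
\begin{enumerate}
\item $\lambda_J(F)=\lambda_{J+1}(F)$. The bound is $L/\Gamma$, since $\lambda_J(F)$ drops at most $L$ times.
\item $w|U|\le2^{N/4+1}$. The bound is $e^{-\Gamma/2}$, by Lemma~\ref{lem:prune}(a).
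\item The answer is $\bot$ or lies in $U$, and no input in the petal of a pick is sensitive. The answer is independent
of the pruning, so Lemma~\ref{lem:stable} gives the bound $4Jt(\theta+6q^5\theta)=O(q^{-4})$.
\item No input is sensitive both for this trial and for an earlier one. Lemma~\ref{lem:stable} gives the bound
$q^2\cdot3q^6\cdot6q^5\Gamma^{-2}=O(q^{-7})$.
\item No new output of the answer is the image of an earlier query of $\Red$, or a new output of an earlier answer. The
bound is $(q+q^2t)\Gamma^{-2}$.
\item The answer clashes with no pair $u'$ submitted earlier. The bound is $q^{-5}$, provided that $\xi$ is as in
Lemma~\ref{lem:clash}.
\end{enumerate}
So all trials are good except with probability $O(q^{-2})$. By conditions 5 and 6 and the definition of a candidate, a
good trial creates no collision among the inputs seen. It remains to bound the probability that a direct query creates
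one while all earlier trials are good.

\smallskip\noindent\emph{Direct queries.}
Fix the coins of $\Red$, and fix $J$ and the orders for the first trial, the second trial, and so on. Fix $n\le Q$. Let
$V$ be a possible view just before the $n$-th direct query on an unseen input. It determines this input $x$, and the
set $Y$ of images seen so far. The probability of $V$ given $\xi$ is
\[
g_V(\xi)=\mathbf 1[f\text{ agrees with }V]\prod_i p_i(\xi),
\]
where $p_i(\xi)$ is the probability that trial $i$ gives the answer recorded in $V$. Let $g_{V,i}(\xi)$ be the
probability of $V$ in the modified experiment where trial $i$ returns a uniform member of its set $U$, or $\bot$ if
this set is empty. The input $x$ lies in none of the sets $K(u)$ of the past trials. So $g_V(\xi^x)$ and
$g_{V,i}(\xi^x)$ do not depend on $f(x)$.

Suppose that $g_V(\xi)>0$ and that all trials in $V$ are good under $\xi$. By condition~1 and~\eqref{eq:lambda},
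masking $x$ leaves $w$ unchanged in each trial, and thus replaces $\mu$ by $\mu^x$. No recorded answer has $x$ in its
petal. If $x$ is not sensitive for trial $i$, then $p_i(\xi)\le e^\eta p_i(\xi^x)$, by definition or, for the answer
$\bot$, by Lemma~\ref{lem:stable}.

By condition~4, $x$ is sensitive for at most one trial. In that trial, condition~3 and Lemma~\ref{lem:prune}(b) show
that the pruning under $\xi^x$ leaves $U-x$, and that this set contains the answer. By condition~2,
$p_i(\xi)\le w\le2^{N/4+1}/|U-x|$. Since $\eta q^2=1$, in all cases
\[
g_V(\xi)\le e\Bigl(g_V(\xi^x)+2^{N/4+1}\sum_i g_{V,i}(\xi^x)\Bigr).
\]
We multiply by $\mathbf 1_{f(x)\in Y}$, take expectations, apply Lemma~\ref{lem:mask} to each term on the right, and
sum over $V$. For every $\xi$ and $i$ we have $\sum_Vg_V(\xi)\le1$ and $\sum_Vg_{V,i}(\xi)\le1$. So the probability
that this query creates a collision after good trials is at most
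\[
2tQ\,2^{-N}\cdot e\,\bigl(1+q^22^{N/4+1}\bigr).
\]
The sum over $n\le Q$ is $O(q^92^{-N/4})=O(q^{-2})$. This proves Proposition~\ref{prop:release}, and with it
Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Optimal running time among general modes}\label{sec:time}

We now let $N$ grow. We call a family of modes \emph{black-box secure} if it has $q$-reductions with $q$ polynomial in
$N$. The following statements hold for all sufficiently large $N$.

\begin{corollary}\label{cor:all}
Consider a black-box secure mode with $l^2d^3\log N=o(N)$, or with $l^5\log N=o(N)$. A subset of its calls, at the same
times and on the same processors, carries a keyless tree mode with the same message and digest lengths (a forest if
$v>1$).
\end{corollary}

\begin{proof}
The first case is Theorem~\ref{thm:main}. In the second case, the theorem applies if $d<l$. If $d\ge l$, a chain of $d$
dependent calls is already a forest with at least $v+d$ leaves. \qed
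\end{proof}

In this range, any combination of running time, total work and number of processors at each step that a black-box secure
mode achieves is thus achieved by a tree. This tree need not have all its leaves at the same depth.

We write $l_0=\lfloor\sqrt N/\log^3N\rfloor$.

\begin{corollary}\label{cor:depth}
A black-box secure mode with arities at most $a$ satisfies $v\,a^d\ge\min(l,l_0)$. If $a$ and $v$ are constant and $l$
is bounded by a polynomial in $N$, then $d=\Omega(\log l)$, with a constant depending on $a$, $v$ and this polynomial.
\end{corollary}

\begin{proof}
Let $l'=\min(l,l_0)$ and suppose that $va^d<l'$. We define a mode for $l'$ blocks by drawing the last $l-l'$ blocks
uniformly and placing them in the key. An adversary against this mode gives one against the original mode, with the same
success probability. So the new mode is black-box secure. As $d<\log N$, we have $l'^2d^3\log N=o(N)$, and the capacity
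is at least $l'$ by Theorem~\ref{thm:main}. But levels decrease strictly from a node to its children, so the capacity is
at most $va^d$. This is a contradiction. The last assertion follows from $\log l_0\sim\frac12\log N$. \qed
\end{proof}

Finally we take the cost model of~\cite{AR15}. The calls are grouped in rounds, a call may use the outputs of all earlier
rounds, and a round costs the largest arity of its calls.

\begin{corollary}\label{cor:time}
Let $v=1$ and $2\le l\le l_0$, and let $i$ be the least integer with $3^i\ge l$. The least running time of a black-box
secure mode working in rounds is
\[
\begin{cases}
3i&\text{if }3^i<3l/2,\\
3i-1&\text{if }3l/2\le3^i<9l/4,\\
3i-2&\text{if }9l/4\le3^i.
\end{cases}
\]
\end{corollary}

\begin{proof}
By~\cite[Theorem~2]{AR15}, this is the least sum of a sequence of integers, each at least two, whose product is at least
$l$, and a tree attains it. A faster mode has $O(\log N)$ rounds, so Theorem~\ref{thm:main} applies to it. Let
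$b_1,\dots,b_n$ be the costs of its rounds. By induction on $j$, a subtree whose root is in one of the first $j$ rounds
has at most $b_1\cdots b_j$ leaves. Hence $b_1\cdots b_n\ge l$, which contradicts the minimality of the sum. \qed
\end{proof}

\begin{remark}
Corollary~\ref{cor:depth} also covers modes in $d$ rounds whose number of calls depends on the key or the message, since
dummy calls give them a fixed schedule. In all our results a call is atomic and there is one output length $N$. Modes
which feed a call while it is running, as in~\cite{Ati16b}, must first be described in terms of the underlying
compression function.
\end{remark}

\section{Conclusion}\label{sec:concl}

For a fixed schedule satisfying~\eqref{eq:range}, a fully black-box proof of second-preimage resistance from collision
resistance exists only if the schedule already contains a hash tree, or a forest for a longer digest. In this range, the
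optimization of tree topologies solves the optimization problem for general modes, and neither keys nor a weaker security
goal bring any saving.

Two questions remain open. Beyond about $\sqrt N$ blocks, our depth bound is tight only up to a constant factor, and we do
not know whether the exact statement extends to every polynomial length. Also, our bounds say nothing about digests longer
than about $\sqrt N$ blocks.

\end{document}
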